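# Heavy Tails and the Output Error of Pruned Neural Networks: Sharp Thresholds and Exact Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barsbey et al. (2021) showed that independent heavy-tailed weights can be pruned by magnitude, by singular values or by nodes with vanishing relative error in the weights. We determine what pruning does to the *output* of such a ReLU network, for every depth and every choice of tail indices.

We give necessary and sufficient conditions for magnitude and node pruning to preserve the output. These depend only on how the tail index of a layer compares with those of its two neighbours. A layer lighter than both cannot lose any fixed fraction of its weights. With four or more hidden layers, node pruning fails for all tail indices and all pruning ratios, and singular value pruning with a large random cutoff fails in some layer.

For equal tail indices we obtain the joint limit law of the dense and pruned networks. The share of the output that survives is a polytope volume for magnitude pruning and a normalized Eulerian polynomial for node pruning. In this case a layer of width $n$ needs $n^{2-o(1)}$ weights if the pruning rule sees only that layer, and $n^{1-o(1)}$ if it also sees the earlier layers. A gradient-based score reaches any fixed accuracy with a number of weights independent of $n$.

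## 1 Introduction

Large networks often survive the removal of most of their weights. Barsbey et al. [1] proposed an explanation through the *heavy-tailed mean-field limit* (HML), in which the weights become independent and have power-law tails. Using results on compressible distributions [2], they showed that three common pruning methods then change the weight vector by a vanishing relative amount. Wan et al. [3] later obtained such a guarantee for one hidden layer by injecting heavy-tailed noise into SGD.

These guarantees concern weights, whereas pruning is meant to preserve predictions. The perturbation bound of [1] that links the two involves the product of the Frobenius norms of the layers. For $L$ layers of width $n$ with tail index $\alpha$, this product has order $n^{(2L-2)/\alpha}$. The output has order only $(n\log n)^{(L-1)/\alpha}$, so the bound does not decide whether the output survives.

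Three questions left open in [1] depend on closing this gap. They ask how the tail index controls the attainable sparsity, why node pruning performed poorly on fully connected networks, and what the theory says about gradient-based pruning.

The closest result on outputs is due to Lee et al. [4]. They prove that node pruning works when all outgoing weights of a neuron share one heavy-tailed scale, so their weights are dependent. Output errors of magnitude pruning are studied outside the heavy-tailed regime in [5, 6]. Stable limits of unpruned networks are established in [7, 8], and the $n\log n$ normalization for ReLU appears in [9, 10].

In this paper we address all three questions in the independent model of [1]. Theorems 1–3 treat the three pruning methods, Theorem 4 treats rules that use information from other layers, and Theorem 5 gives exact error laws.

The results have a common source: *the output is carried by a few weights, and these need not be the largest ones*. A two-layer example shows why. If the first layer has the heavier tail, a few hidden neurons have enormous activations and determine the output. Their outgoing weights are of ordinary size, and magnitude pruning deletes them.

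Our proofs use the path norm [11] and sums over paths with symmetric weights, as in [12]. The squared path norm is the partition function of a directed polymer on a complete graph, which was studied with stable weights in [13].

## 2 Preliminaries and Technical Background

**Notation.** Limits are taken as $n\to\infty$. We write $X_n=O_P(Y_n)$ if $X_n/Y_n$ is tight, and $X_n\asymp_PY_n$ if $Y_n/X_n$ is tight as well. Constants $c,C>0$ do not depend on $n$.

**Fully connected neural networks.** Let $L\ge2$, $\phi(t)=\max(t,0)$ and
$$f_{\mathbf w}(x)=W_L\,\phi\big(W_{L-1}\cdots\phi(W_1x)\big).$$
The input and output dimensions $d_X,d_Y$ are fixed, and the $L-1$ hidden layers have width $n$. The matrix $W_l$ has $d_l$ entries. We call layers $2,\dots,L-1$ *inner*.

**Heavy-tailed weights.** We work with the product law that defines the HML in [1], for symmetric marginals without atoms. This includes the symmetric $\alpha$-stable ($\mathcal S\alpha\mathcal S$) laws.

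**H1.** *All weights are independent. The entries of $W_l$ have a symmetric atomless law $\mu_l$ with $\mathbb P(|w|>t)\sim t^{-\alpha_l}$, where $\alpha_l\in(0,2)$.*

The unit constant in the tail is a normalization, since $\phi$ is homogeneous. A layer is *lighter* than another if its tail index is larger. We assume H1 unless stated otherwise.

**Pruning.** A *pruning rule* sets some weights to zero, choosing them as a function of the absolute values of the weights. Fix an input $x$ with no zero coordinate.

**Definition 1.** A compression $\mathbf w\mapsto\widehat{\mathbf w}$ is *faithful* if $\|f_{\widehat{\mathbf w}}(x)-f_{\mathbf w}(x)\|/\|f_{\mathbf w}(x)\|\to0$ in probability.

**Paths.** A path $\pi=(i_0,\dots,i_L)$ from an input to an output has weight $w_\pi=\prod_lW_l[i_l,i_{l-1}]$. Put
$$T=\sum_\pi w_\pi^2,\qquad R=\sum_\pi(w_\pi-\widehat w_\pi)^2 .$$
Define forward and backward masses by $F_0\equiv1$, $B_L\equiv1$ and
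$$F_l(i)=\sum_jW_l[i,j]^2F_{l-1}(j),\qquad B_{l-1}(j)=\sum_iW_l[i,j]^2B_l(i).$$

## 3 Pruning in the Heavy-Tailed Mean-Field Regime

### 3.1 The weights that carry the output

Among the layers adjacent to layer $l$, let $a_l$ count those that are strictly lighter and $b_l$ those with the same tail index. The first and last layers have only one neighbour.

**Definition 2.** Layer $l$ *tolerates* a sequence of densities $\kappa=\kappa_n$ if
$$\kappa\,n^{a_l}\to\infty\quad\text{when }b_l=0,\qquad\qquad \liminf\frac{\log(\kappa\,n^{a_l})}{\log n}\ge0\quad\text{when }b_l\ge1 .$$

The informal picture, made precise in Lemma 4, is the following. A heavier neighbour singles out $O(1)$ neurons on its side of the layer. A lighter neighbour leaves all $n$ neurons in competition. An equal neighbour leaves $n^U$ of them, for a random $U\in(0,1)$. If $m$ entries join the competing neurons, the largest few of these $m$ carry the output. Magnitude pruning keeps them when $\kappa m\to\infty$.

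### 3.2 Analysis of pruning algorithms

In Theorems 1 and 3, the number of retained entries or columns is a positive integer, and $\limsup\kappa_l<1$.

***Magnitude pruning.*** This rule keeps the $\kappa_ld_l$ entries of $W_l$ that are largest in absolute value.

**Theorem 1.** *Magnitude pruning of a set of layers is faithful if and only if every pruned layer $l$ tolerates $\kappa_l$. If layer $l$ does not tolerate $\kappa_l$, then no pruning rule that selects $\kappa_ld_l$ of its entries from $|W_l|$ alone is faithful.*

If all tail indices are distinct, the lightest layer has $a_l=b_l=0$. Pruning every layer is then unfaithful at every fixed ratio, although the relative weight error tends to zero.

***Singular value pruning.*** For an inner layer, we discard the singular values that do not exceed a cutoff $\tau$. We draw $\tau$ uniformly from $[\theta n^{1/\alpha_l},2\theta n^{1/\alpha_l}]$, independently of the weights. The relative Frobenius error vanishes, because the discarded part has squared norm $O(n^{1+2/\alpha_l})$ while $\|W_l\|_F^2\asymp_Pn^{4/\alpha_l}$.

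**Theorem 2.** *Suppose the inner layer $l$ does not tolerate $1/n$. There is a constant $\theta_0$, depending only on $\mu_l$, such that singular value pruning of this layer is unfaithful for every $\theta\ge\theta_0$.*

***Node pruning.*** As in [1], this rule keeps the $\kappa_ln$ columns of $W_l$ with the largest $\ell_q$ norms. We fix $q>\max_l\alpha_l$.

**Theorem 3.** *Node pruning of a set of inner layers is faithful if and only if every pruned layer $l$ tolerates $\kappa_l/n$. If $L\ge5$, some inner layer does not tolerate $1/n$. Hence node pruning of the whole network is unfaithful for all tail indices and all ratios.*

The fully connected networks tested in [1] have $L=5$ and $L=7$. It was suggested there that node pruning might need wider layers. Under H1, greater width does not help.

The table gives the number $K$ of weights or neurons that an inner layer must retain.

| Neighbours | Magnitude pruning | Node pruning |
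|---|---|---|
| both lighter | $K\to\infty$ | $K\to\infty$ |
| lighter and equal | $K\ge n^{1-o(1)}$ | $K\ge n^{1-o(1)}$ |
| lighter and heavier | $K/n\to\infty$ | always fails |
| both equal, or equal and heavier | $K\ge n^{2-o(1)}$ | always fails |
| both heavier | always fails | always fails |

***Gradient-based pruning.*** Give the entry $(i,j)$ of layer $l$ the score
$$B_l(i)\,W_l[i,j]^2\,F_{l-1}(j)=\tfrac12\,W_l[i,j]\,\frac{\partial T}{\partial W_l[i,j]} .$$
This is the squared variant [15] of the SynFlow score [14], and it costs one forward and one backward pass. Dropping the factor $B_l(i)$ gives an analogue of activation-aware pruning [16].

**Theorem 4.**

1. *Keep the $K$ entries of highest score in every layer. For all tail indices, the relative output error is $O_P(K^{1/2-1/\bar\alpha})$ uniformly in $K$, where $\bar\alpha=\max_l\alpha_l$.*
2. *Suppose all tail indices are equal, and prune one inner layer $l$ to $K$ entries. A faithful rule that depends only on $|W_l|$ exists if and only if $K\ge n^{2-o(1)}$. A faithful rule that depends only on $|W_1|,\dots,|W_l|$ exists if and only if $K\ge n^{1-o(1)}$.*

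Thus the network always contains an accurate subnetwork of width-independent size. The difficulty lies in the information needed to find it.

### 3.3 A note on trained networks

These conclusions also hold for laws that depend on data. Let $Q_n$ be the law in H1.

**Proposition 1.** *Let $P_n$ be invariant under permutations of the neurons in each hidden layer, with $1/C\le dP_n/dQ_n\le C$. Then any fixed finite set of weights converges under $P_n$ to the product of its laws $\mu_l$, as the HML requires. Theorems 1–4 hold under $P_n$.*

An example is the Gibbs law $dP_n\propto e^{-\gamma\widehat{\mathcal R}(\mathbf w)}dQ_n$. Here $\gamma>0$ is any constant, and $\widehat{\mathcal R}$ is an empirical risk with a bounded loss and any normalization of the output. This is the usual equilibrium model of noisy gradient training. In particular, the HML limit does not imply that any of the three methods of [1] preserves the output.

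## 4 Exact Error Laws

Suppose now that $\alpha_l=\alpha$ for all $l$, and put $\sigma_n=(n\log n)^{(L-1)/\alpha}$. Define a random function $S$ by
$$S(x)_i=\sum_{j=1}^{d_X}\big(S^+_{ij}\,\phi(x_j)+S^-_{ij}\,\phi(-x_j)\big).$$
The $S^\pm_{ij}$ are i.i.d. $\mathcal S\alpha\mathcal S$ variables whose Lévy measure gives mass $2^{1-L}u^{-\alpha}$ to $\{|t|>u\}$. Let $S'$ be an independent copy of $S$, and let $U_1,\dots,U_{L-1}$ be independent and uniform on $[0,1]$.

**Theorem 5.** *In each case below, in finite-dimensional distributions,*
$$\sigma_n^{-1}\big(f_{\widehat{\mathbf w}},\;f_{\mathbf w}-f_{\widehat{\mathbf w}}\big)\ \Longrightarrow\ \big(v^{1/\alpha}S,\;(1-v)^{1/\alpha}S'\big).$$

1. *For magnitude pruning with $\kappa_l=n^{-s_l+o(1)}\in[1/d_l,1]$,*
$$v=\mathbb P\big(U_1>s_1,\quad 1+U_l-U_{l-1}>s_l\ \text{ for }2\le l\le L-1,\quad 1-U_{L-1}>s_L\big).$$
2. *For node pruning of layers $2,\dots,L$ with a fixed ratio $\kappa\in(0,1)$,*
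$$v=\frac{1}{(L-1)!}\sum_{\varrho}\kappa^{\operatorname{des}(\varrho)} .$$
*The sum runs over the permutations of $L-1$ elements, and $\operatorname{des}$ counts descents.*

The sum in part 2 is the Eulerian polynomial. With four hidden layers, $v=(1+11\kappa+11\kappa^2+\kappa^3)/24$. Removing half of the neurons leaves $v\approx0.39$, and with six hidden layers it leaves $v\approx0.20$.

Part 1 gives the relation between tail index and sparsity. Let $L\ge3$ and prune only the inner layers, to density $n^{-s}$. Inclusion–exclusion gives $1-v=(L-2)s^2/2+O(s^4)$. The scale of the error relative to the output is $(1-v)^{1/\alpha}$, so a small error scale $\varepsilon$ corresponds to
$$s\sim\sqrt{2/(L-2)}\;\varepsilon^{\alpha/2}.$$
When all layers share one tail index, heavier tails therefore permit polynomially more pruning at a given accuracy.

## 5 Conclusion

Independent heavy-tailed weights concentrate the output on a bounded number of paths. We located these paths and used them to decide when pruning preserves the output. Two questions remain open here. We assume the heavy-tailed mean-field law and do not derive it from SGD. For singular value pruning we prove only a negative result, with a random cutoff, and the exact law at a prescribed rank is unknown.

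# Appendix

Appendix A lists the known results we use, states five lemmas and proves the main results. Appendix B proves the lemmas.

## A Proofs of the Main Results

### A.1 Existing theoretical results

**(E1) Sums.** Let $Y_1,\dots,Y_n\ge0$ be i.i.d. with $ct^{-\gamma}\le\mathbb P(Y>t)\le Ct^{-\gamma}$ for $t\ge1$. Then $\sum_jY_j\asymp_Pn$ if $\gamma>1$, $\asymp_Pn\log n$ if $\gamma=1$, and $\asymp_Pn^{1/\gamma}$ if $\gamma<1$. This follows by stochastic comparison with Pareto sums. It is therefore uniform over such laws, and the lower bound on the sum needs only the lower bound on the tail.

**(E2) Lévy's inequality.** For independent symmetric $X_j$, we have $\mathbb P(\sum_jX_j>t)\ge\frac14\mathbb P(\max_j|X_j|>t)$.

**(E3) Rogozin's inequality [17].** Let $\mathsf Q(X;\delta)=\sup_u\mathbb P(u\le X\le u+\delta)$. For independent $X_j$,
$$\mathsf Q\Big(\sum_jX_j;\delta\Big)\le C\Big(\sum_j\big(1-\mathsf Q(X_j;\delta)\big)\Big)^{-1/2}.$$

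**(E4) Binomial median [18].** A binomial variable whose mean is at least an integer $K$ is at least $K$ with probability at least $1/2$.

**(E5) Poisson approximation [19].** Let each indicator $I_a$ be independent of the family $\{I_b:b\notin N_a\}$, where $a\in N_a$. Put
$$\Delta_1=\sum_a\sum_{b\in N_a}\mathbb EI_a\,\mathbb EI_b,\qquad\Delta_2=\sum_a\sum_{b\in N_a\setminus\{a\}}\mathbb E[I_aI_b].$$
Then $(I_a)$ is within total variation distance $4(\Delta_1+\Delta_2)$ of independent Poisson variables with the same means.

We also use the following consequences of H1, valid for all $t>0$ and a weight $w$ of index $\alpha$:
$$c\min(1,t^{-\alpha})\le\mathbb P(|w|>t)\le Ct^{-\alpha},\qquad\mathbb E[w^2;|w|\le t]\le Ct^{2-\alpha}.\tag{1}$$

### A.2 Reduction to one layer

**Lemma 1.** *Let $X_e\ge0$ be i.i.d. and atomless, with $\mathbb P(X_e>t)\sim t^{-\beta}$ and $0<\beta<1$. For a finite probability vector $p$, put $Z=\sum_ep_e^{1/\beta}X_e$. Uniformly in $p$:*

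- *$\mathbb P(Z>t)\le Ct^{-\beta}$ for $t>0$;*
- *$\mathbb P(Z>t)\ge ct^{-\beta}$ for $t\ge1$;*
- *$\mathbb P(Z\le\delta)\to0$ as $\delta\to0$.*

**Lemma 2.** *Let $(\mathbf w,\widehat{\mathbf w})$ be any random pair whose law is invariant under negating the same column of $W_l$ and $\widehat W_l$, for every $l$ and every column. Suppose that $\widehat{\mathbf w}$ is obtained by zeroing entries of $\mathbf w$, or that the two differ in only one layer. Put $D=f_{\mathbf w}(x)-f_{\widehat{\mathbf w}}(x)$. Then $\mathbb P(\|D\|^2>MR)\le C/M$ for each $x$ and all $M>0$. If $x$ has no zero coordinate, then $\|D\|^2/T\to0$ in probability if and only if $R/T\to0$ in probability.*

**Lemma 3.** $\|f_{\mathbf w}(x)\|^2\asymp_PT$.

Lemma 2 applies to all the compressions in Section 3. By Lemmas 2 and 3, **faithfulness is equivalent to $R/T\to0$ in probability**.

Fix a layer $l$ and write $W=W_l$, $\alpha=\alpha_l$ and $\beta=\alpha/2$. For an entry $e=(i,j)$, put $A_e=B_l(i)F_{l-1}(j)$. The array $A$ is independent of $W$, and $T=\sum_eA_eW_e^2$. Let
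$$R_l=\sum_eA_e(W_e-\widehat W_e)^2 .$$
If only layer $l$ changes, then $R=R_l$. For pruning of several layers, $\max_lR_l\le R\le\sum_lR_l$. It therefore suffices to decide, one layer at a time, whether $R_l/T\to0$.

Define probability vectors
$$p^{\rm in}(j)\propto F_{l-1}(j)^\beta,\qquad p^{\rm out}(i)\propto B_l(i)^\beta,\qquad p_e=p^{\rm out}(i)\,p^{\rm in}(j).$$
By Lemma 1,
$$\frac{R_l}{T}=\frac1Z\sum_ep_e^{1/\beta}(W_e-\widehat W_e)^2,\qquad Z=\sum_ep_e^{1/\beta}W_e^2\asymp_P1 .\tag{2}$$

Draw an entry $(I,J)$ from $p$, independently of $W$. Set
$$m^{\rm in}=1/p^{\rm in}(J),\qquad m^{\rm out}=1/p^{\rm out}(I),\qquad m=m^{\rm in}m^{\rm out}.$$
The two factors are independent and at least $1$.

**Lemma 4.** *If $l=1$ or $\alpha_{l-1}<\alpha_l$, then $m^{\rm in}\asymp_P1$. If $\alpha_{l-1}>\alpha_l$, then $m^{\rm in}\asymp_Pn$. If $\alpha_{l-1}=\alpha_l$, then $\log m^{\rm in}/\log n$ is tight, and each of its limit laws is supported on $[0,1]$ with density between $c$ and $C$. The same holds for $m^{\rm out}$ and layer $l+1$. Consequently, layer $l$ tolerates $\kappa$ if and only if $\kappa m\to\infty$ in probability.*

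Call an entry *lost* if $|W_e-\widehat W_e|\ge|W_e|/2$. Put
$$\psi(p,w)=\min(p^{1/\beta}w^2,1),\qquad\Phi=\mathbb E\sum_{e\text{ lost}}\psi(p_e,W_e).$$
Let $V=\mu_l\{w:|w|>|W_{11}|\}$, which is uniform on $[0,1]$.

**Lemma 5.**

1. *If $R_l/T\to0$ in probability, then $\Phi\to0$. For pruning, the converse also holds.*
2. *Suppose $\mathbb P(e\text{ lost}\mid W_e,\text{ other layers})\le r_e/(p_e|W_e|^\alpha)$, where $r_e$ depends only on the other layers. If $r_{(I,J)}\to0$ in probability, then $\Phi\to0$.*
3. *Suppose $\widehat W$ depends only on $W$ and independent randomness, and is equivariant under row and column permutations. Suppose $\mathbb P((1,1)\text{ lost}\mid V)\ge c$ whenever $V\ge v_n$, where $\limsup v_n<1$. Then $\Phi\to0$ implies $v_nm\to\infty$ in probability.*

### A.3 Proof of Theorem 1

Write $\kappa=\kappa_l$ and $d=d_l$. An entry is lost only if at least $\kappa d$ other entries are larger. By Markov's inequality and (1), this has conditional probability at most $C/(\kappa|W_e|^\alpha)$. Lemma 5(2) with $r_e=Cp_e/\kappa$, together with Lemma 4, proves sufficiency.

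For necessity, choose $\varepsilon>0$ with $\kappa\le1-\varepsilon$ for large $n$, and let $v_n=(1+\varepsilon/2)\kappa\le1-\varepsilon/2$. Given $V\ge v_n$, the number of larger entries is binomial with mean at least $(d-1)v_n$. This exceeds $\kappa d$ for large $n$. By (E4), the entry is lost with probability at least $1/2$. Lemmas 5(3) and 4 show that faithfulness forces the layer to tolerate $\kappa$.

Finally, the $p_e$ are identically distributed and independent of $W$. For any rule that depends on $|W|$ alone,
$$\Phi=\mathbb E\sum_{e\text{ lost}}g(|W_e|),\qquad g(t)=\mathbb E\,\psi(p_e,t).$$
The function $g$ is nondecreasing. So magnitude pruning minimizes $\Phi$ among all such rules that keep $\kappa d$ entries, and Lemma 5(1) gives the last claim. ∎

### A.4 Proof of Theorem 2

Condition on $t=|W_{11}|$ and on all other entries of $W$. Let $H$ and $H'$ be the matrices $\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ with $W_{11}=t$ and $W_{11}=-t$. Denote their orthonormal eigenpairs by $(\lambda_a,u_a)$ and $(\lambda'_b,u'_b)$. For every function $g$,
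$$\operatorname{tr}\big[(g(H)-g(H'))(H-H')\big]=\sum_{a,b}\big(g(\lambda_a)-g(\lambda'_b)\big)(\lambda_a-\lambda'_b)\langle u_a,u'_b\rangle^2 .\tag{3}$$

The pruned matrices are the upper right blocks of $g_\tau(H)$ and $g_\tau(H')$, where $g_\tau(\lambda)=\lambda\mathbf 1\{|\lambda|>\tau\}$. Let $\delta_\tau$ be the difference of their $(1,1)$ entries. For $g=g_\tau$, the left side of (3) is $4t\delta_\tau$. Since $g_\tau$ is nondecreasing, $\delta_\tau\ge0$.

Put $\tau_0=\theta n^{1/\alpha}$. The average of $g_\tau$ over $\tau\in[\tau_0,2\tau_0]$ is $3$-Lipschitz and vanishes on $[-\tau_0,\tau_0]$. For this average, only pairs with $\max(|\lambda_a|,|\lambda_b'|)>\tau_0$ contribute to (3). Also $(\lambda_a-\lambda'_b)\langle u_a,u'_b\rangle=u_a^\top(H-H')u'_b$. Hence
$$4t\,\mathbb E_\tau\delta_\tau\le\frac3{\tau_0^2}\Big(\|H(H-H')\|_F^2+\|(H-H')H'\|_F^2\Big)=\frac{24\,t^2\rho^2}{\tau_0^2},$$
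where $\rho^2$ is the sum of the squared norms of the first row and first column of $W$. Markov's inequality gives $\mathbb P_\tau(\delta_\tau>t)\le6\rho^2/\tau_0^2$.

If $\delta_\tau\le t$, the entry is lost for at least one of its two equally likely signs. By Lemma 1, there is a constant $M$ such that $\rho^2-2t^2\le Mn^{2/\alpha}$ with probability at least $1/2$, independently of $t$. Take $\theta_0^2=12(M+2)$. Then, given any $t\le n^{1/\alpha}$, the entry is lost with probability at least $1/8$.

Apply Lemma 5(3) with $v_n=\mathbb P(|w|>n^{1/\alpha})\sim1/n$. Faithfulness would force $m/n\to\infty$, which Lemma 4 excludes. ∎

### A.5 Proof of Theorem 3

Let $\nu$ be the $\ell_q$ norm of a column. Lemma 1 applies to $\nu^q/n^{q/\alpha}$ with exponent $\alpha/q$, and gives $\mathbb P(\nu>t)\le Cnt^{-\alpha}$.

An entry $e$ is lost only if at least $\kappa n$ other columns have norm above $|W_e|$. This has conditional probability at most $Cn/(\kappa|W_e|^\alpha)$. Lemma 5(2) with $r_e=Cnp_e/\kappa$ proves sufficiency.

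For necessity, let $\kappa\le1-\varepsilon$ and choose $t_n$ with $\mathbb P(\nu>t_n)=(1+\varepsilon/2)\kappa$. By (E4), a column of norm at most $t_n$ is removed with probability at least $1/2$ for large $n$. The last two assertions of Lemma 1 give a constant $\delta>0$ such that
$$t_n^q\ge2\delta^q(n/\kappa)^{q/\alpha}.$$

Let $\nu'$ be the norm of the first column without $W_{11}$. The variable $\nu'^q/n^{q/\alpha}$ converges to a positive stable law, whose support is $[0,\infty)$. Thus $\mathbb P(\nu'\le\delta n^{1/\alpha})\ge c$ for large $n$. It follows that, given $|W_{11}|\le\delta(n/\kappa)^{1/\alpha}$, the entry is lost with probability at least $c/2$. Lemma 5(3) applies with $v_n$ of order $\kappa/n$, which proves necessity.

An inner layer tolerates $1/n$ exactly when it has no heavier neighbour and at least one lighter neighbour. If $L\ge5$, layers $2$, $3$ and $4$ are inner. If none of them has a heavier neighbour, then $\alpha_2=\alpha_3=\alpha_4$, and layer $3$ has no lighter neighbour. ∎

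### A.6 Proof of Theorem 4

*Part 1.* The scores in layer $l$ are proportional to $X_e=p_e^{1/\beta}W_e^2$. By (1),
$$\sum_e\mathbb P(X_e>t)\le Ct^{-\beta},\qquad\sum_e\mathbb E[X_e;X_e\le t]\le Ct^{1-\beta}.$$
Take $t=(M/K)^{1/\beta}$. With probability at least $1-C/M$, at most $K$ of the $X_e$ exceed $t$, so every lost entry has $X_e\le t$. By (2), $R_l/T=O_P(K^{1-2/\alpha_l})$. Sum over $l$ and apply Lemmas 2 and 3.

*Part 2.* The first claim is Theorem 1 with $a_l=0$ and $b_l=2$.

For sufficiency in the second claim, keep the $K$ largest values of $F_{l-1}(j)W_{ij}^2$. These are also the $K$ largest values of $p^{\rm in}(j)|W_{ij}|^\alpha$. By Markov's inequality and (1), Lemma 5(2) holds with $r_e=Cn\,p^{\rm out}(i)/K$. If $K\ge n^{1-o(1)}$, Lemma 4 gives $r_{(I,J)}=Cn/(Km^{\rm out})\to0$.

For necessity, suppose $K\le n^{1-\varepsilon}$ along a subsequence. The set $\mathcal I=\{i:p^{\rm out}(i)\ge n^{-\varepsilon/2}\}$ has at most $n^{\varepsilon/2}$ elements. It is exchangeable and independent of the retained entries. So all rows in $\mathcal I$ are entirely lost with probability at least $1-n^{-\varepsilon/2}$.

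The sum of $\psi(p_e,W_e)$ over these rows has mean at least $c\,\mathbb P(m^{\rm out}\le n^{\varepsilon/2})$, which is bounded below by Lemma 4. Its second moment is bounded, as shown in B.5. Hence $\Phi\not\to0$. ∎

### A.7 Proof of Proposition 1

The density bounds preserve tightness and convergence in probability in both directions. This transfers Theorems 1–4.

Let $g$ be a bounded function of finitely many weights, and let $\bar g$ be its average over all relabellings of the hidden neurons. Two independent relabellings involve disjoint sets of weights with probability $1-O(1/n)$. So $\bar g$ has variance $O(1/n)$ under $Q_n$, and $\mathbb E_{P_n}g=\mathbb E_{P_n}\bar g=\mathbb E_{Q_n}g+o(1)$. ∎

### A.8 Proof of Theorem 5

Put $\lambda=\log n$. For a path $\pi$, define
$$y_l=\alpha\log|W_l[i_l,i_{l-1}]|,\qquad Y_l=y_1+\dots+y_l,\qquad u_l=Y_l/\lambda-(l-1).$$
Then $\mathbb P(y_l>s)\le Ce^{-s}$ for all real $s$, and $\mathbb P(y_l>s)\sim e^{-s}$ as $s\to\infty$. By Chernoff's bound, any sum $\Sigma$ of consecutive $y_l$ satisfies
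$$n^k\,\mathbb P\big(\Sigma\ge(k+\varepsilon)\lambda\big)\to0\qquad\text{for fixed }k\ge0,\ \varepsilon>0.\tag{4}$$

Fix $\varepsilon\in(0,1/2)$. Call $\pi$ *dominant* if $|w_\pi|>\varepsilon\sigma_n$ and $u_1,\dots,u_{L-1}\in[\varepsilon,1-\varepsilon]$.

**Step 1: the other paths are negligible.** Call $\pi$ *admissible* if
$$Y_l\le(l+\varepsilon)\lambda\quad\text{and}\quad Y_L-Y_l\le(L-l+\varepsilon)\lambda\qquad\text{for }1\le l<L.$$
There are $O(n^l)$ prefixes and $O(n^{L-l})$ suffixes at level $l$. By (4), all paths are admissible with probability tending to one.

Let $\xi=\alpha\log\sigma_n-Y_L$, so that $w_\pi^2/\sigma_n^2=e^{-2\xi/\alpha}$. An admissible path satisfies
$$\lambda u_l\in[-\varepsilon\lambda-|\xi|,\;(1+\varepsilon)\lambda]\qquad\text{for }1\le l<L.$$
For integers $k_1,\dots,k_L$, independence gives $\mathbb P(\lfloor Y_l\rfloor=k_l\text{ for all }l)\le Ce^{-k_L}$. There are $O(n^{L-1})$ paths, and $\sigma_n^\alpha=(n\lambda)^{L-1}$.

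Summing over the possible $k_l$, the expected number of admissible paths with $\lfloor\xi\rfloor=k$ is at most $Ce^k(1+|k|)^{L-1}$. Requiring some $u_l\notin[\varepsilon,1-\varepsilon]$ multiplies this bound by $C(\varepsilon+1/\lambda)$.

The series $\sum_{k\in\mathbb Z}e^k(1+|k|)^{L-1}\min(e^{-2k/\alpha},1)$ converges because $\alpha<2$. Paths with $|w_\pi|\le\varepsilon\sigma_n$ contribute only to its tail $k\ge\alpha\log(1/\varepsilon)-1$. Therefore
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb E\min\Big(\sigma_n^{-2}\sum_{\pi\text{ not dominant}}w_\pi^2,\;1\Big)=0 .\tag{5}$$

**Step 2: intensity.** Let $\mathcal B\subset[\varepsilon,1-\varepsilon]^{L-1}$ be a box of positive volume, and let $t\ge\varepsilon$. On the event $u\in\mathcal B$, the level that $y_L$ must exceed for $|w_\pi|>t\sigma_n$ tends to infinity uniformly. Hence
$$\mathbb P(u\in\mathcal B,\ |w_\pi|>t\sigma_n)\sim(t\sigma_n)^{-\alpha}\,\mathbb E[e^{Y_{L-1}};u\in\mathcal B].$$
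Integration by parts gives $\mathbb E[e^{y_l};s\le y_l\le s']\sim s'-s$ when $s$ and $s'-s$ tend to infinity. Integrating successively over $y_{L-1},\dots,y_1$, we obtain
$$n^{L-1}\,\mathbb P(u\in\mathcal B,\ |w_\pi|>t\sigma_n)\to t^{-\alpha}\operatorname{vol}(\mathcal B).\tag{6}$$

**Step 3: dominant paths do not meet.** Fix $\pi$, and let $\pi'\ne\pi$ share a hidden neuron with it. Cut $\pi'$ at all shared hidden neurons. Each resulting segment either is a single edge of $\pi$ or has no edge in common with $\pi$. At least one segment is of the second kind.

Given the cut levels, a segment from level $r$ to level $r'$ can be chosen in $O(n^{r'-r-1})$ ways. Since $(r,r')\ne(0,L)$, dominance of $\pi'$ forces the sum of the $y_l$ along the segment to be at least $(r'-r-1+\varepsilon)\lambda$ for large $n$.

Segments of the second kind are independent of one another and of $\pi$. By (4), each contributes a factor $o(1)$ to the expected number of dominant $\pi'$, given the weights on $\pi$. There are finitely many cut patterns, and (6) bounds the expected number of dominant $\pi$. So the expected number of pairs of dominant paths that share a hidden neuron tends to zero.

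**Step 4: Poisson limit.** Mark each dominant path with $|w_\pi|/\sigma_n$, the vector $u$, its endpoints and its signs. For each inner layer $l$, add the mark $\nu'_l/n^{1/\alpha}$, where $\nu'_l$ is the $\ell_q$ norm of column $i_{l-1}$ of $W_l$ with the path edge omitted.

The signs and the $\nu'_l$ are independent of one another and of the magnitudes on the path. Each $\nu'_l/n^{1/\alpha}$ has a continuous limit law with support $[0,\infty)$.

The marks of a path depend only on its first edge and on the edges leaving its hidden neurons. They are therefore independent of the marks of all paths that avoid those neurons. Apply (E5) to the indicators that a path is dominant with marks in one of finitely many disjoint boxes. Here $\Delta_1=O(1/n)$, and $\Delta_2\to0$ by Step 3.

Thus the marked dominant paths converge to a Poisson process. For each pair of endpoints, its intensity in $(t,u)$ is $\alpha t^{-\alpha-1}dt\,du$ on $(\varepsilon,\infty)\times[\varepsilon,1-\varepsilon]^{L-1}$, and the remaining marks are independent.

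**Step 5: which paths survive.** The edges of a dominant path have magnitudes $n^{z_l/\alpha}$, where
$$z_1=u_1,\qquad z_l=1+u_l-u_{l-1}\ \ (1<l<L),\qquad z_L=1-u_{L-1}+o_P(1).$$

Under magnitude pruning, the number of entries of layer $l$ above $n^{z/\alpha}$ is binomial with mean $(1+o(1))d_ln^{-z}$ for $z>0$. In the limit, the path therefore survives exactly when $z_l>s_l$ for all $l$. This gives the first formula for $v$.

Under node pruning, the cutoff in an inner layer, divided by $n^{1/\alpha}$, converges to the upper $\kappa$-quantile of the limit law of $\nu'_l/n^{1/\alpha}$. There are two cases.

- If $u_l>u_{l-1}$, the path edge is much larger than $n^{1/\alpha}$, and its column is kept.
- If $u_l<u_{l-1}$, the path edge is $o(n^{1/\alpha})$. The decision then depends on $\nu'_l$, and the column is kept with limiting probability $\kappa$, independently across layers and paths.

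In layer $L$ the cutoff is $O_P(1)$, so the column is kept. The survival probability is therefore $\kappa^{\operatorname{des}(u)}$. Its integral over the unit cube is the second formula for $v$.

**Step 6: outputs.** In both $\mathbf w$ and $\widehat{\mathbf w}$, delete every edge that lies on no dominant path. By Lemma 2 and (5), the change in either output, divided by $\sigma_n$, tends to zero in probability as $n\to\infty$ and then $\varepsilon\to0$.

By Step 3, with probability tending to one the remaining paths have disjoint hidden neurons. Each reduced network is then the sum of the functions of its complete paths. A path with signs $\zeta_1,\dots,\zeta_L$ contributes
$$\zeta_L\,|w_\pi|\,\phi(\zeta_1x_{i_0})\,\mathbf 1\{\zeta_2=\dots=\zeta_{L-1}=1\}$$
to output $i_L$.

By Steps 4 and 5, the surviving and removed paths converge to independent Poisson processes. As $\varepsilon\to0$, their intensities become $v$ and $1-v$ times the full intensity. The corresponding symmetric compound Poisson sums converge to $v^{1/\alpha}S$ and $(1-v)^{1/\alpha}S'$. ∎

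## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma 1

Since $\beta<1$,
$$\mathbb P(Z>t)\le\sum_e\mathbb E\min(p_e^{1/\beta}X_e/t,\,1)\le Ct^{-\beta}.$$
Bounding $Z$ below by its largest term gives
$$\mathbb P(Z\le t)\le\exp\Big(-c\sum_e\min(1,p_et^{-\beta})\Big),$$
which proves the second assertion.

Let $\delta<1$. If every $p_e\le\delta^{\beta/2}$, the last bound gives $\mathbb P(Z\le\delta)\le\exp(-c\delta^{-\beta/2})$. Otherwise $\mathbb P(Z\le\delta)\le\mathbb P(X_e\le\sqrt\delta)$. Both bounds tend to zero with $\delta$. ∎

### B.2 Proof of Lemma 2

Multiply column $j$ of both $W_l$ and $\widehat W_l$ by an independent random sign $\epsilon_{l,j}$. This changes neither the law of the pair nor the values of $R$ and $T$. Condition on the original pair, and take $L^r$ norms over the signs.

Let $z,\hat z$ denote preactivations and $h,\hat h$ activations. At neuron $i$ of level $l$,
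$$z_i-\hat z_i=\sum_j\epsilon_{l,j}v_j,\qquad v_j=W_{ij}h_j-\widehat W_{ij}\hat h_j ,$$
where the $v_j$ are independent of the signs of layer $l$. Orthogonality and the inequalities of Khintchine and Minkowski give
$$\|z_i-\hat z_i\|_{L^2}^2=\sum_j\|v_j\|_{L^2}^2,\qquad\|z_i-\hat z_i\|_{L^4}^2\le\sqrt3\sum_j\|v_j\|_{L^4}^2 .$$

The pair $(z_i,\hat z_i)$ has the same law as its negative, and
$$|z-\hat z|=|\phi(z)-\phi(\hat z)|+|\phi(-z)-\phi(-\hat z)|.$$
Hence $\frac12\|z_i-\hat z_i\|_{L^r}\le\|h_i-\hat h_i\|_{L^r}\le\|z_i-\hat z_i\|_{L^r}$ for $r=2,4$.

If $\widehat W_{ij}=W_{ij}$, then $v_j=W_{ij}(h_j-\hat h_j)$. Otherwise our hypothesis gives $v_j=(W_{ij}-\widehat W_{ij})h_j$. Let $R_{l,i}$ be the sum of $(w_\pi-\widehat w_\pi)^2x_{i_0}^2$ over the partial paths ending at $i$. It decomposes over $j$ according to the same two cases. Induction on $l$, first for $\widehat{\mathbf w}=0$ and then in general, yields
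$$4^{1-l}R_{l,i}\le\|z_i-\hat z_i\|_{L^2}^2\le\|z_i-\hat z_i\|_{L^4}^2\le3^{l/2}R_{l,i}.$$

Thus, conditionally, $\mathbb E\|D\|^4\le CR^2$, and Markov's inequality gives the first claim. If $x$ has no zero coordinate, then also $\mathbb E\|D\|^2\ge cR$. The Paley–Zygmund inequality shows that $\|D\|^2\ge cR/2$ with conditional probability bounded below. This gives the equivalence. ∎

### B.3 Proof of Lemma 3

The upper bound is Lemma 2 with $\widehat{\mathbf w}=0$. For the lower bound, let $h_l$ be the activation vector at level $l$, with $h_0=x$. Put
$$N_l=\|\sqrt{F_l}\|_{\alpha_{l+1}},\qquad N'_l=\|h_l\|_{\alpha_{l+1}} .$$

Condition on the layers before $l$, where $l<L$. By Lemma 1, the variables $\sqrt{F_l(i)}/N_{l-1}$ are i.i.d. with tail of order $t^{-\alpha_l}$. By (E2) and (1), the variables $h_{l,i}/N'_{l-1}$ are i.i.d. with tail at least $ct^{-\alpha_l}$ for $t\ge1$. Then (E1) gives $N_l/N_{l-1}=O_P(N'_l/N'_{l-1})$. By induction and Lemma 1,
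$$\sqrt T=O_P(N_{L-1})=O_P(N'_{L-1}).$$

It remains to show that $\mathsf Q(\sum_jw_jh_j;\delta)\to0$ as $\delta\to0$, uniformly over $\|h\|_\alpha=1$. Here the $w_j$ are i.i.d. with law $\mu_L$, and $\alpha=\alpha_L$.

If some $|h_j|\ge\sqrt\delta$, this quantity is at most $\mathsf Q(w;\sqrt\delta)$, which tends to zero because $\mu_L$ has no atoms. Otherwise, symmetry gives $1-\mathsf Q(w;s)\ge\frac12\mathbb P(|w|>s)$, so
$$\sum_j\big(1-\mathsf Q(w_jh_j;\delta)\big)\ge c\sum_j\min(1,|h_j|^\alpha\delta^{-\alpha})\ge c\,\delta^{-\alpha/2}.$$
Now apply (E3). ∎

### B.4 Proof of Lemma 4

For $l=1$ we have $m^{\rm in}=d_X$. For $l\ge2$, condition on the layers before $l-1$. By Lemma 1, we can write $p^{\rm in}(j)=Y_j/\Sigma$ with $\Sigma=\sum_jY_j$, where the $Y_j$ satisfy the hypothesis of (E1) with $\gamma=\alpha_{l-1}/\alpha_l$. Thus $m^{\rm in}=\Sigma/Y_J$.

*Case $\gamma>1$.* Here $\Sigma\asymp_Pn$. The terms with $Y_j\notin[1/M,M]$ have expected sum at most $Cn(M^{-1}+M^{1-\gamma})$. So $Y_J\asymp_P1$ and $m^{\rm in}\asymp_Pn$.

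*Case $\gamma<1$.* Here $\Sigma\asymp_Pn^{1/\gamma}$. The terms with $Y_j\le\delta n^{1/\gamma}$ have expected sum at most $C\delta^{1-\gamma}n^{1/\gamma}$. So $m^{\rm in}\asymp_P1$.

*Case $\gamma=1$.* Fix $0\le s<s'\le1$. For large $n$, the sum of the terms with $n^s<Y_j\le n^{s'}$ has mean between $c(s'-s)n\log n$ and $C(s'-s)n\log n$. Its variance is $O(n^2)$, so it concentrates. The terms outside $(1,n]$ sum to $O_P(n)$. Since
$$\frac{\log m^{\rm in}}{\log n}=1-\frac{\log Y_J}{\log n}+o_P(1),$$
the claim on limit laws follows.

The same argument, run from the output, treats $m^{\rm out}$. If $b_l=0$, then $m\asymp_Pn^{a_l}$. If $b_l\ge1$, every limit law of $\log m/\log n-a_l$ is atomless with support $[0,b_l]$. In both cases, $\kappa m\to\infty$ in probability is equivalent to Definition 2. ∎

### B.5 Proof of Lemma 5

By (1), $cp\le\mathbb E\,\psi(p,W_e)\le Cp$ for $0<p\le1$.

*Part 1.* Given $p$, the sum $\sum_e\psi(p_e,W_e)$ has independent terms in $[0,1]$ and bounded mean. Its second moment is therefore bounded. So $\Phi\to0$ if and only if $\sum_{e\text{ lost}}\psi(p_e,W_e)\to0$ in probability. This is equivalent to $\sum_{e\text{ lost}}p_e^{1/\beta}W_e^2\to0$ in probability. By (2), the last sum is at most $4ZR_l/T$, and it equals $ZR_l/T$ for pruning.

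*Part 2.* Split the expectation according to whether $p_e|W_e|^\alpha\le\sqrt{r_e}$. By (1), entry $e$ contributes at most
$$Cp_e\min\big(1,\;r_e^{(1/\beta-1)/2}+r_e^{1/2}\big),$$
conditionally on the other layers. Sum over $e$ and use bounded convergence.

*Part 3.* By independence and equivariance,
$$\Phi=\mathbb E\big[m\,\psi(1/m,W_{11})\,\mathbf 1\{(1,1)\text{ lost}\}\big].$$
Let $v_n\le1-2\varepsilon$, and condition on a value of $m$ with $v_nm\le M$. The event $V\in[v_n,v_n+\varepsilon/m]$ has probability $\varepsilon/m$. On this event $V\le1-\varepsilon$, so (1) and the absence of an atom at zero give
$$|W_{11}|^\alpha\ge\frac{c_\varepsilon}{V}\ge\frac{c_\varepsilon\,m}{M+1}.$$
Hence $\psi(1/m,W_{11})$ is bounded below there, and $\Phi\ge c(M,\varepsilon)\,\mathbb P(v_nm\le M)$. Since $M$ is arbitrary, the claim follows. ∎
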